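# The price of an omnibus test for constant mean in normal regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $F$ is observed at $n+1$ points with independent normal errors of known variance. It is to be tested for constancy at level $\alpha\le 1/5$, with a fixed power $\beta\in[1/2,1)$. Barry and Hartigan maximized the likelihood over the scale of a Brownian prior. Here it is maximized over all Gaussian priors with a decreasing spectrum. The resulting test is compared, at every $F$, with the best test designed for $F$ and all smoother alternatives of the same size. With $\rho=(1+\log n)/\log(1/\alpha)$, it needs at most $1+C\min(\rho^{1/4},\rho^{2/3})$ times the sample size. For large $n$ and $\log(1/\alpha)\le n^{1/6}$, no test improves on this except in the constant $C$. As $\alpha\to0$, with $n$ large enough, the same test attains the exact minimax deficiency over every Sobolev class of shapes. The upper bounds extend to unknown variance when the noncentrality is at most $\sqrt n$.

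## 1. Introduction and summary

Suppose that
$$y_i=F(x_i)+e_i,\qquad i=1,\dots,n+1,$$
where $x_1<\dots<x_{n+1}$ and the errors are independent $N(0,v)$. The hypothesis to be tested is that $F$ is constant. We take $v$ as known until Section 7.

Barry and Hartigan (1990) gave $F$ a Brownian prior of unknown scale and used the maximized likelihood ratio $B$ as a test statistic. In simulations on five functions, $B$ did about as well as the best of five rivals, or better. We ask how nearly such a statement can hold, for any test, when the five functions are replaced by all functions.

No test is close to every rival, since the Neyman–Pearson test for each $F$ is a rival [see Janssen (2000)]. Many omnibus tests, however, use only the opinion that low frequencies matter more than high ones. We call such tests *ordered*. They include $B$, von Neumann's ratio, the test of Nyblom and Mäkeläinen (1983), Neyman's smooth tests, the adaptive tests of Eubank and Hart (1992) and Fan (1996) based on them, and all quadratic tests with decreasing weights.

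Write an alternative as a shape $f$ and a noncentrality $N$. Since $N$ is proportional to the number of times the experiment is replicated, we call it the sample size. Let $N_\phi(f)$ be the sample size that a test $\phi$ of level $\alpha\le1/5$ needs for a fixed power $\beta\in[1/2,1)$. Let $N_*(f)$ be the least sample size at which some level $\alpha$ test has that power against $f$ and every smoother shape. No ordered test needs less than $N_*(f)$, even if it is chosen with knowledge of $f$. The *price* of $\phi$ is $\sup_f N_\phi(f)/N_*(f)$.

Put $L=\log(1/\alpha)$ and $\rho=(1+\log n)/L$. Our main result is that, for large $n$ and $L\le n^{1/6}$,
$$\inf_\phi\ \sup_f\frac{N_\phi(f)}{N_*(f)}-1\ \asymp\ \min(\rho^{1/4},\rho^{2/3}).\tag{1}$$
In this range, therefore, one test can be asymptotically as efficient as every ordered test against every alternative if and only if $\alpha$ falls faster than every power of $n$. At a fixed level the price is of order $(\log n)^{1/4}$. The upper bound holds for all $n$ and all $\alpha\le1/5$. It is attained by a test $\psi$ which replaces the Brownian spectrum in $B$ by an arbitrary decreasing one.

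At small levels we also find how much $\psi$ loses to the Neyman–Pearson test, whose sample size $N_0$ is about $2L$. Let $\kappa_r(f)$ be the slopes of the least concave majorant of the cumulative spectrum of $f$. Then, as $\alpha\to0$,
$$N_\psi(f)-N_0\ \sim\ N_*(f)-N_0\ \sim\ \sum_r\log\{1+2L\kappa_r(f)\},\tag{2}$$
provided the sum is small compared with $L$ and large compared with $\log^4L+\log n\log L$. This gives the exact minimax deficiency, in the sense of Hodges and Lehmann (1970), over Sobolev classes of shapes.

The closest earlier theory treats particular smoothness classes. Ermakov (1990) found the sharp minimax power over an ellipsoid. Spokoiny (1996) showed that adaptation to the degree of smoothness costs a factor $(\log\log n)^{1/2}$. Ingster and Suslina (2003) and Ji and Nussbaum (2017) give sharp forms of adaptation. By contrast, (1) concerns every class closed under smoothing at once. By this criterion, at a fixed level, the usual Bonferroni combination of about $\log n$ smooth tests [compare Baraud, Huet and Laurent (2003)] pays nearly the square of the optimal price or more.

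At small levels, Inglot and Ledwina (1996) proved that data-driven smooth tests have intermediate efficiency one against a large set of alternatives. Kallenberg (1981) obtained logarithmic deficiencies in parametric families. Formula (2) gives the second-order term in the nonparametric problem.

Several ideas are borrowed. Competing with all ordered procedures is due to Kneip (1994), in estimation. Decreasing prior variances were fitted for estimation by Ma, Foster and Stine (2014). The null theory of order-restricted likelihood ratios goes back at least to Boswell and Brunk (1969). The exponent $1/4$ reflects the testing radius of the monotone cone found by Wei, Wainwright and Guntuboyina (2019), and our arguments for large $\rho$ parallel theirs. The main new step is Theorem 2, which bounds the power of an arbitrary test at each alternative. It uses a conditioned Gaussian prior, in the tradition of Pinsker (1980).

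Section 2 defines $\psi$ and Section 3 treats its null distribution. Section 4 describes what any test can detect. Sections 5 and 6 prove (1) and (2). Section 7 deals with unknown variance and with two earlier tests, including $B$.

**Note.** Unmarked sums run over $r=1,\dots,n$. We put $z=\Phi^{-1}(\beta)\ge0$, $k_m=1+\log m$ and $k=k_n$. Positive constants $c,C$ depend only on $\beta$ and may change from line to line. We have not tried to evaluate them.

## 2. The test statistic

Let
$$Z_r=\Big\{\frac{2}{(n+1)v}\Big\}^{1/2}\sum_{i=1}^{n+1}y_i\cos\frac{\pi r(i-\frac12)}{n+1},\qquad S_m=\sum_{r\le m}Z_r^2 .$$
Then $Z\sim N(\theta,I_n)$, and the hypothesis is $\theta=0$. Except where $B$ and its rivals are concerned, any ordered orthonormal basis of contrasts would serve equally well. Write $\theta=\sqrt N f$ with $\|f\|=1$, and define
$$N_\phi(f)=\sup\{N:E_{\sqrt Nf}\,\phi<\beta\}.$$

Say that $\theta'$ is *smoother* than $\theta$, written $\theta'\succeq\theta$, if
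$$\sum_{r\le m}\theta_r'^2\ge\sum_{r\le m}\theta_r^2\quad\text{for all }m,\qquad \|\theta'\|=\|\theta\|.$$
Call $\theta$ *detectable* if some test of level $\alpha$ has power at least $\beta$ at every $\theta'\succeq\theta$. Then
$$N_*(f)=\inf\{N:\sqrt Nf\text{ is detectable}\}.$$

A test is *ordered* if it is a function of $S_1,\dots,S_n$ that is nondecreasing in $S_1,\dots,S_{n-1}$. Summation by parts shows that the tests listed in Section 1 are ordered. The runs and correlation tests considered by Barry and Hartigan are not.

**Lemma 1.** *If $\phi$ is ordered and $\theta'\succeq\theta$, then $E_{\theta'}\phi\ge E_\theta\phi$. Hence $N_\phi(f)\ge N_*(f)$ if $\phi$ has level $\alpha$.*

**Proof.** Raise the partial sums of $\theta_r^2$ to those of $\theta_r'^2$ one at a time, starting with the last. Each step increases some $\theta_i^2$ and keeps $\theta_i^2+\theta_{i+1}^2$ fixed. Condition on $s=Z_i^2+Z_{i+1}^2$ and on the other squared coordinates, whose joint law is unchanged. The test is then nondecreasing in $u=Z_i^2$.

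The conditional density of $u$ depends on $\theta$, apart from normalization, through
$$\cosh(\theta_i\sqrt u)\cosh(\theta_{i+1}\sqrt{s-u}).$$
Since $\cosh(bt)/\cosh(at)$ is nondecreasing in $t\ge0$ when $b\ge a\ge0$, the step increases $u$ in likelihood ratio order. ∎

If the $\theta_r$ are given independent $N(0,w_r/(1-w_r))$ priors, twice the log likelihood ratio is
$$M_w=\sum\{w_rZ_r^2+\log(1-w_r)\}.$$
For equally spaced $x_i$, the Brownian prior has $w_r=K/(K+u_r)$, where $u_r=4(n+1)^2\sin^2\{\pi r/(2n+2)\}$. We use instead
$$T_m=\sup\{M_w:\ 1>w_1\ge\dots\ge w_m\ge0,\ \ w_r=0\text{ for }r>m\}.$$

For a finite sequence $b$, let $b^\downarrow$ be the slopes of the least concave majorant of its partial sums. Summation by parts gives
$$\sum w_rb_r\le\sum w_rb_r^\downarrow\quad\text{for nonincreasing }w,\tag{3}$$
with equality if $w$ is constant on each face of the majorant.

Let $\hat\sigma=(Z_1^2,\dots,Z_m^2)^\downarrow$. Applying (3) and maximizing term by term shows that the supremum is attained at $\hat w_r=(1-1/\hat\sigma_r)_+$, and that
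$$T_m=\sum_{r\le m}h\big((\hat\sigma_r-1)_+\big),\qquad h(u)=u-\log(1+u).\tag{4}$$
Thus $T_m$ is computed by pooling adjacent violators. We shall often use
$$\frac{u^2}{2(1+u)}\le h(u)\le\frac{u^2}{1+u},\qquad h(u)\ge\tfrac12\log^2(1+u),\qquad u\ge0.\tag{5}$$

The test $\psi$ rejects if $T_n$ exceeds its upper $\alpha/2$ point, or if, for some $j\ge0$ with $2^j<n$, $T_{2^j}$ exceeds its upper $\alpha/\{4(j+1)^2\}$ point. It has level $\alpha$ and is ordered. It is nondecreasing in each $Z_r^2$, so its power is nondecreasing in $N$.

Let $\tau_m$ be the critical value of the component of $\psi$ with the smallest cutoff $m'\ge m$. Then $m'<2m$, and $\psi$ rejects whenever $T_m>\tau_m$.

## 3. The distribution of $T_m$ when $F$ is constant

**Theorem 1.** *When $\theta=0$, $T_m$ is distributed as a sum over the cycles of a uniform random permutation of $m$ objects. Given the permutation, the terms are independent, and a cycle of length $j$ contributes a copy of $Y_j=j\,h((\chi_j^2/j-1)_+)$. Moreover $\nu=E_0T_n\le Ck$, and*
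$$\tau_m\le C(L+k_m),\qquad \tau_m\le2L+C\sqrt m\,k_m\log L,\tag{6}$$
$$\tau_n\le2L+C\rho^{2/3}L\ \ \text{ if }\rho\le1,\qquad \tau_n\le\nu+C\sqrt{kL}\ \ \text{ if }\rho\ge1.\tag{7}$$
*These bounds persist, with other constants, if the levels in $\psi$ are reduced by a bounded factor.*

**Proof.** We use the following theorem of Sparre Andersen and Spitzer [see Abramson and Pitman (2011), Theorem 1]. For a walk of $m$ i.i.d. continuous steps, the unordered face lengths of the concave majorant are distributed as the cycle lengths of a uniform permutation. Given these lengths, the increments over the unordered faces are independent sums of the corresponding numbers of steps. With (4), this proves the first assertion.

Let $0<\varepsilon\le1/2$ and $a=j/2$. The variable $\log(\chi_j^2/j)$ has density
$$\frac{a^ae^{-a}}{\Gamma(a)}\exp\{-a(e^u-1-u)\}.$$
By Stirling's inequality,
$$Ee^{(1-\varepsilon)Y_j/2}\le1+\Big(\frac a{2\pi}\Big)^{1/2}\int_0^\infty e^{-\varepsilon a(e^u-1-u)}\,du .$$
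Using either $e^u-1-u\ge u^2/2$ or $1/2\le a\le m/2$, we bound this by $1+b$, where
$$b=\min\{1/(2\sqrt\varepsilon),\ C\sqrt m\log(1/\varepsilon)\}.$$
The number of cycles is a sum of independent Bernoulli$(1/i)$ variables, $i\le m$. Hence
$$E_0e^{(1-\varepsilon)T_m/2}\le\prod_{i\le m}(1+b/i)\le e^{bk_m}.$$

Jensen's inequality with $\varepsilon=1/2$ gives $\nu\le Ck$. Markov's inequality gives
$$\tau_m\le(1+2\varepsilon)\{2L+C(1+b)k_m\}.$$
The choices $\varepsilon=1/2$, $1/(2L)$ and $\rho^{2/3}/2$ give (6) and the first part of (7).

As a function of $Z$, $T_n$ is convex. By (3) and (5), almost everywhere,
$$\|\nabla T_n\|^2=4\sum\hat w_r^2Z_r^2=4\sum\hat w_r^2\hat\sigma_r\le8T_n .$$
So $\sqrt{T_n}$ is $\sqrt2$-Lipschitz, and Gaussian concentration gives $\sqrt{\tau_n}\le\sqrt\nu+2\sqrt{L+C}$. This proves the second part of (7). ∎

The same gradient bound and the Gaussian Poincaré inequality give, for every $\theta$,
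$$\operatorname{Var}_\theta T_n\le8E_\theta T_n.\tag{8}$$

## 4. The alternatives that can be detected

Define the *profile* of $\theta$ by $\kappa=(\theta_1^2,\dots,\theta_n^2)^\downarrow$. Note that $\sqrt\kappa\succeq\theta$. Put
$$w_r=\frac{\kappa_r}{1+\kappa_r},\qquad \ell_r=\log(1+\kappa_r),$$
$$D=\sum h(\kappa_r),\qquad V=\sum w_r^2(2+4\kappa_r),\qquad G=D-z\sqrt V .$$
By the case of equality in (3), $D$ and $V$ are the mean and variance of $M_w$ under $\theta$. By (5),
$$V\le8D,\qquad\sum\ell_r^2\le2D,\qquad\sum\kappa_r\le C(D+\sqrt{nD}).\tag{9}$$

**Lemma 2.** *Let $Q=\sum b_rZ_r^2$ with $|b_r|\le1$, and let $q=EQ-z\sqrt{\operatorname{Var}Q}$. For every $\theta$,*
$$P(Q>q-C)\ge\beta,\qquad P(Q>q+C)\le\beta-c(1+\operatorname{Var}Q)^{-1/2}.$$

**Proof.** By infinite divisibility, $Z_r^2$ is distributed as a sum of $p$ i.i.d. nonnegative terms. Their third absolute central moments sum to at most
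$$8(1+3\theta_r^2)+2(1+\theta_r^2)^3/p^2,$$
the first term being the third cumulant of $Z_r^2$. Also $\sum8|b_r|^3(1+3\theta_r^2)\le6\operatorname{Var}Q$.

Apply the Berry–Esseen theorem and let $p\to\infty$. The normal approximation to the distribution function of $Q$ then has error at most $C(\operatorname{Var}Q)^{-1/2}$. This proves the lemma when the variance exceeds a large constant. Chebyshev's inequality proves it otherwise. ∎

The next theorem says that $\theta$ is detectable roughly when $G\ge2L$.

**Theorem 2.**

(a) *If $G\ge2L+C$, then $\theta$ is detectable.*

(b) *If $\theta$ is detectable, then $D\ge cL$.*

(c) *If $\theta$ is detectable and $\theta_r=0$ for $r>m$, then for every real $J\ge1$,*
$$G\ge2L-C\Big\{Jk_m+\log(1+D)+\Big(\frac{k_m}{J}\sum\ell_r^2\Big)^{1/2}\Big\}.$$

**Proof of (a).** The test $M_w>2L$ is ordered. It has level $\alpha$ because $E_0e^{M_w/2}=1$. Apply Lemmas 2 and 1.

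**Proof of (b).** Let $\phi$ be a test showing that $\theta$ is detectable. Let $R$ be the likelihood ratio for the prior $\theta_r'=\pm\sqrt{\kappa_r}$ with independent fair signs. Then
$$\tfrac14\le(E_0\phi R)^2\le\alpha E_0R^2=\alpha\prod\cosh\kappa_r\le e^{CD-L}.$$
Since $L\ge\log5$, the result follows.

**Proof of (c).** We condition a Gaussian prior so that it lies on alternatives only slightly smoother than $\sqrt\kappa$.

Let $p$ be the last index with $\kappa_p>1/m$, or $p=1$ if there is none. Then $\sum_{r>p}\kappa_r\le1$. Let $\xi_2,\dots,\xi_p$ be independent standard normals, and define
$$W_i=\sum_{r=i}^p\kappa_r(1-\xi_r^2),\qquad g_i=(g_0^2+i/J)^{1/2},$$
$$\mathcal A=\{0\le W_i\le\kappa_ig_i\text{ for }2\le i\le p\}.$$
The following estimate, of the type studied by Mogul'skii (1974), is proved after the theorem.

**Lemma 3.** *If $g_0$ is a large enough absolute constant and $p\ge2$, then*
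$$P(\mathcal A)\ge c\,g_p^{-4}(\kappa_p/\kappa_2)^4\exp\Big(-C\sum_{i=2}^pg_i^{-2}\Big).$$

It gives the following bound, which is trivial when $p=1$:
$$-\log P(\mathcal A)\le C(Jk_m+\ell_1).\tag{10}$$

On $\mathcal A$, put $\theta_r'=\sqrt{\kappa_r}\,\xi_r$ for $2\le r\le p$ and $\theta_r'=0$ for $r>p$. For $i\ge2$,
$$\delta_i=\sum_{r\ge i}(\kappa_r-\theta_r'^2)\quad\text{satisfies}\quad0\le\delta_i\le\kappa_ig_i+1.$$
Put $\theta_1'=(\kappa_1+\delta_2)^{1/2}$. Then $\theta'\succeq\sqrt\kappa\succeq\theta$.

Take as prior the law of $\theta'$ given $\mathcal A$, with likelihood ratio $R$. Bound the factor from the first coordinate by $e^{Z_1^2/2}$, and then drop the restriction to $\mathcal A$. This gives
$$R\le e^{U/2}/P(\mathcal A),\qquad U=1+Z_1^2+\sum_{r\ge2}(w_rZ_r^2-\ell_r).\tag{11}$$

Let $b=(1,w_2,\dots,w_n)$ and
$$d=\sum b_r(\theta_r'^2-\kappa_r)=\sum_{i\ge2}(b_{i-1}-b_i)\delta_i\ge0.$$
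Then $E_{\theta'}U=D+\ell_1+2+d$. Also
$$\operatorname{Var}_{\theta'}U=V+(1-w_1^2)(2+4\kappa_1)+4\sum_{i\ge2}(b_{i-1}^2-b_i^2)\delta_i,$$
which lies between $V$ and $V+8+8d$.

To bound $d$, note that $(1-w_2)\kappa_2\le1$ and
$$(w_{i-1}-w_i)\kappa_i\le\frac{\kappa_{i-1}-\kappa_i}{1+\kappa_{i-1}}\le\ell_{i-1}-\ell_i .$$
Since $g_i\le g_0+\{2(i-1)/J\}^{1/2}$ for $i\ge2$, summation by parts and the Cauchy–Schwarz inequality give
$$d\le C\Big(1+\ell_1+\sum\frac{\ell_r}{\sqrt{Jr}}\Big)\le\bar d:=C\Big\{1+\ell_1+\Big(\frac{k_m}J\sum\ell_r^2\Big)^{1/2}\Big\}.$$

Let $t=G+\ell_1+\bar d+C$ and $\eta=c(1+D+\bar d)^{-1/2}$. By Lemma 2, $P_{\theta'}(U>t)\le\beta-\eta$ throughout the support of the prior. With $\phi$ as in (b), (11) gives
$$\beta\le E_0\phi R\le\beta-\eta+\alpha e^{t/2}/P(\mathcal A).$$
Hence $t\ge2L+2\log\eta+2\log P(\mathcal A)$. Now use (10) and $\ell_1\le C+\log(1+D)$. ∎

**Proof of Lemma 3.** Let $H(u)=\{u(1-u)\}_+^4$ and $\zeta=1-\xi^2$, where $\xi$ is standard normal. We first show that, for $g\ge g_0$, $0\le e\le g^{-2}$ and $0\le u\le1$,
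$$EH(u+e+\zeta/g)\ge\exp(-C/g^2)\,H(u).\tag{12}$$

Let $s=\min(u,1-u)$. The function $H'''$ is Lipschitz and vanishes at 0 and 1, so $|H'''(u+y)|\le C(s+|y|)$. Since $E\zeta=0$ and $E\zeta^2=2$, Taylor's theorem gives
$$g^2\{EH(u+e+\zeta/g)-H(u)\}\ge H''(u)-|H'(u)|-Cs/g-C/g^2 .$$
As $s\to0$, $H''(u)\sim12s^2$ and $H'(u)=O(s^3)$. So there are constants $s_0,a$ such that the right side is nonnegative for $a/g\le s\le s_0$. For $s\ge s_0$ it is at least $-CH(u)$.

It remains to treat $y=gs\in[0,a]$. There $g^4H(u)\le y^4$, while
$$g^4EH(u+e+\zeta/g)-E(y\pm\zeta)_+^4\to0$$
uniformly as $g\to\infty$, the sign depending on the nearer endpoint. The function $E(y\pm\zeta)_+^4-y^4$ is continuous, and is positive on $[0,a]$ by the strict form of Jensen's inequality. This proves (12) for large $g_0$.

Now let $X_i=W_i/(\kappa_ig_i)$ and $\lambda_i=\kappa_{i+1}/\kappa_i\le1$. We have $1\le g_{i+1}/g_i\le1+g_i^{-2}$. So, when $X_{i+1}\in[0,1]$,
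$$X_i=\lambda_iX_{i+1}+e+(1-\xi_i^2)/g_i,\qquad0\le e\le g_i^{-2},$$
with $e$ determined by $X_{i+1}$. Also $H(\lambda u)\ge\lambda^4H(u)$ for $\lambda,u\in[0,1]$.

Start from $EH(X_p)\ge cg_p^{-4}$ and apply (12) for $i=p-1,\dots,2$. Since $H$ vanishes outside $[0,1]$, this bounds $E\{H(X_2)1_{\mathcal A}\}$ below by the stated quantity. Finally, $H\le1$. ∎

Hardy's inequality gives $\sum_m(m^{-1}\sum_{r\le m}\kappa_r)^2\le4\sum\kappa_r^2$. So, by (5), (9) and Theorem 2(a), $\theta$ is detectable if
$$\max_r\theta_r^2\le1\quad\text{and}\quad\sum_{m=1}^n\Big(\frac1m\sum_{r\le m}\theta_r^2\Big)^2\ge CL.\tag{13}$$

## 5. The price of an omnibus test

**Theorem 3.** *For every $n$, every $\alpha\le1/5$ and every shape $f$,*
$$N_\psi(f)\le\{1+C\min(\rho^{1/4},\rho^{2/3})\}\,N_*(f).$$

**Proof.** We begin with a sufficient condition for power. Let $\theta$ have profile $\kappa$, and suppose $m=n$ or $\kappa_m>\kappa_{m+1}$. Let $D_m,V_m$ be the sums defining $D,V$ restricted to $r\le m$, and truncate $w$ at $m$.

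Under $\sqrt\lambda\,\theta$, with $\lambda\ge1$, the statistic $M_w$ has mean $D_m+e$ and variance at most $V_m+4e$, where
$$e=(\lambda-1)\sum_{r\le m}w_r\kappa_r\ge(\lambda-1)D_m .$$
Since $T_m\ge M_w$ and $2z\sqrt e\le e/2+2z^2$, Lemma 2 shows that $\psi$ has power at least $\beta$ at $\sqrt\lambda\,\theta$ if
$$D_m-z\sqrt{V_m}+\tfrac12(\lambda-1)D_m\ge\tau_m+C.\tag{14}$$

Now let $\theta$ be detectable, so that $D\ge cL$.

*The case $\rho\le1$.* Take $m=n$ and $J=\rho^{-1/3}$ in Theorem 2(c). The three error terms are at most
$$\rho^{2/3}L,\qquad CD^{1/3},\qquad\rho^{2/3}(2LD)^{1/2}.$$
Each is at most $C\rho^{2/3}D$, because $D\ge cL$ and $\rho\ge1/L$. With (7), this gives $\tau_n+C\le G+C\rho^{2/3}D$. So (14) holds for $\lambda\ge1+C\rho^{2/3}$.

*The case $\rho>1$.* Here we need a lemma, proved below.

**Lemma 4.** *For every $\theta$, $E_\theta T_n\ge\nu+cD-C$.*

By this lemma, (7), (8) and Chebyshev's inequality,
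$$\psi\text{ has power at least }\beta\text{ at any alternative with }D\ge C\sqrt{kL}.\tag{15}$$

Let $\lambda\ge C_1\rho^{1/4}$ with $C_1$ large, and mark quantities belonging to $\sqrt\lambda\,\theta$ with a star. Let $m$ be the number of $r$ with $\lambda\kappa_r\ge1$.

If $D_m\le D/2$, then (5) gives
$$D^*\ge c\lambda^2(D-D_m)\ge cC_1^2\sqrt{kL},$$
and (15) applies.

Otherwise $m\ge1$, and $D_m^*\ge\lambda D_m\ge cC_1L$ by convexity of $h$. Also $D_m^*\ge cm$, so $k_m\le C\sqrt{D_m^*}$, and $V_m^*\le8D_m^*$. By the first bound in (6), condition (14) holds for $\sqrt\lambda\,\theta$ with multiplier 1. ∎

**Proof of Lemma 4.** Write $Z=\theta+\xi$ and $\Gamma=E_\theta T_n-\nu$. In this proof $S_j$, $\hat\sigma$ and $\hat w$ are computed from $\xi$, so they do not depend on the signs of the $\xi_r$.

Bound $T_n(Z)$ below using first the weights $\hat w$ and then the weights $1-(1-\hat w)(1-w)$. The cross terms in $\theta_r\xi_r$ have mean zero, so
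$$\Gamma\ge\sum\theta_r^2\,E\hat w_r,\qquad\Gamma\ge D-\sum w_rE(\hat w_r\xi_r^2).\tag{16}$$

The slopes of the majorant satisfy
$$\hat\sigma_r=\min_{0\le i<r}\ \max_{r\le j\le n}\frac{S_j-S_i}{j-i}.$$
Taking $i=0$ gives $\hat w_r\le\max_{j\ge r}|S_j/j-1|$. Doob's inequality for reverse martingales and the Cauchy–Schwarz inequality then give $E(\hat w_r\xi_r^2)\le C/\sqrt r$.

For $r\le n/2$, consider the independent events
$$\max_{i<r}|S_r-S_i-(r-i)|\le2\sqrt r,\qquad S_{2r}-S_r\ge r+4\sqrt r .$$
The first has probability at least $1/2$ by Kolmogorov's inequality, and the second has probability at least $c$. Together they imply $\hat\sigma_r\ge1+r^{-1/2}$. Hence $E\hat w_r\ge c/\sqrt r$.

On a face $(p,q]$ of the profile, $\sum_{p<r\le q}r^{-1/2}\le2(q-p)/\sqrt q$. Therefore, by the first part of (16) and by (9),
$$\sum\frac{\kappa_r}{\sqrt r}\le2\sum\frac{\theta_r^2}{\sqrt r}\le C\Gamma+\frac{C\|\theta\|^2}{\sqrt n}\le C\Big(\Gamma+\frac D{\sqrt n}+\sqrt D\Big).$$
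Since $w_r\le\kappa_r$, the second part of (16) proves the lemma for large $n$. For bounded $n$, use $E_\theta T_n\ge D$ and $\nu\le C$. ∎

The proof of Theorem 3 covers every minimax problem whose alternative $\Theta$ is closed under smoothing, such as a Sobolev ellipsoid with a ball removed. If any level $\alpha$ test has power $\beta$ on $\Theta$, then $\psi$ has power $\beta$ on $\sqrt\lambda\,\Theta$, where $\lambda$ is the factor in the theorem. When $\rho\to0$, $\psi$ is thus asymptotically minimax, constant included, in all these problems.

At a fixed level, on Sobolev ellipsoids, Spokoiny's factor is smaller than ours. One may keep both guarantees by running the two tests at level $\alpha/2$.

**Theorem 4.** *There is $n_0$, depending only on $\beta$, such that if $n\ge n_0$ and $\log5\le L\le n^{1/6}$, then every test $\phi$ of level $\alpha$ satisfies*
$$\sup_f\frac{N_\phi(f)}{N_*(f)}\ge1+c\min(\rho^{1/4},\rho^{2/3}).$$

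**Proof.** It suffices to find $\theta$ with $E_\theta\phi<\beta$ such that $\theta/\sqrt\lambda$ is detectable, for $\lambda$ of the stated size. Let $\rho_1$ be a large constant.

*The case $\rho\ge\rho_1$.* There are $K\asymp k$ blocks $[2^j,2^{j+1})$ contained in $\{1,\dots,n\}$. Form $s=\lceil\sqrt{KL}/10\rceil$ disjoint groups, each of $q=\lfloor K/s\rfloor$ blocks. Choose one block at random from each group. On a chosen block put $\theta_r=\pm2^{-j/4}$ with independent fair signs, and put $\theta_r=0$ elsewhere.

Since $\{\cosh(2^{-j/2})\}^{2^j}\le\sqrt e$, the likelihood ratio of this prior satisfies
$$E_0R^2\le(1+1/q)^s\le e^{2s^2/K}\le e^{0.08L}.$$
The average power is at most $(\alpha E_0R^2)^{1/2}\le5^{-0.46}<1/2$. So some $\theta$ in the support has power below $\beta$.

The upper half of each chosen block contributes at least $1/32$ to the sum in (13). Thus $\theta/\sqrt\lambda$ is detectable if $\lambda\ge1$ and $s/\lambda^2\ge CL$. We may take $\lambda=c\rho^{1/4}$, which is at least 2 when $\rho_1$ is large.

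*The case $\rho<\rho_1$.* Now $L$ is large when $n$ is. Let $J=\lfloor c_1k^{2/3}L^{1/3}\rfloor$, where $c_1$ is small and $n_0$ is chosen after $c_1$. We construct $2^J$ decreasing spectra that are equally easy to detect but can be told apart.

Let $\Psi(y)=y/2-z\sqrt{2y}$. For a large constant $C_2$, define $\Sigma_0,\Sigma$ and $\mu>0$ by
$$\Psi(\Sigma_0)=2L+C_2,\qquad\Psi(\Sigma)=2L+J/5,\qquad2J(\mu^2+900)=\Sigma .$$
Then $\Sigma_0\asymp\Sigma\asymp L$. For small $c_1$, we have $\mu\ge90$ and $\mu\asymp(L/J)^{1/2}$.

Take $2J$ consecutive blocks, starting at $r=1$, of lengths
$$n_i=\lceil\sqrt n\,e^{150i/\mu}\rceil,\qquad i=1,\dots,2J.$$
They fit into $\{1,\dots,n\}$, because $J\le n^{1/6}$ and $J/\mu\le Cc_1^{3/2}k$.

For $\omega\in\{-1,1\}^J$, put
$$a_r=\frac{\mu+30\omega_j}{\sqrt{n_{2j-1}}}\ \text{ on block }2j-1,\qquad a_r=\frac{\mu-30\omega_j}{\sqrt{n_{2j}}}\ \text{ on block }2j,$$
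and $a_r=0$ afterwards. The sequence $a_r$ is nonincreasing, since
$$\log\frac{n_{i+1}}{n_i}\ge\frac{150}\mu-\frac1{\sqrt n}\ge\frac{126}\mu\ge2\log\frac{\mu+30}{\mu-30}.$$
For every $\omega$,
$$\sum a_r^2=\Sigma,\qquad\max a_r\le CL^{1/2}n^{-1/4},\qquad\sum a_r^3\le C.$$

Let $\theta_r=\pm\sqrt{a_r}$ and $\lambda=(\Sigma/\Sigma_0)^{1/2}$. The profile of $\theta/\sqrt\lambda$ is $a/\lambda$, for which $D=\Sigma_0/2+O(1)$ and $V=2\Sigma_0+O(1)$. So $\theta/\sqrt\lambda$ is detectable by Theorem 2(a). Also $\lambda\ge1+cJ/L\ge1+c\rho^{2/3}$.

It remains to show that the power of $\phi$, averaged over $\omega$ and the signs, is below $\beta$. Let $P_\omega$ be the law of $Z$ with the signs averaged out. Its likelihood ratio is
$$R_\omega=\prod e^{-a_r/2}\cosh(\sqrt{a_r}Z_r).$$
Use $2\log\cosh y=y^2-y^4/6+O(y^6)$. Under $P_\omega$, the independent terms of $2\log R_\omega$ have means $a_r^2/2+O(a_r^3)$, variances $2a_r^2+O(a_r^3)$ and third absolute moments $O(a_r^3)$. The Berry–Esseen theorem gives
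$$P_\omega\{2\log R_\omega>2L+J/5+C\}\le\beta-L^{-1/2}.\tag{17}$$

Let $R=2^{-J}\sum_\omega R_\omega$. Then $R/R_\omega=\prod_j\{(1+X_j)/2\}$, where $X_j$ is the likelihood ratio for reversing $\omega_j$. The $X_j$ are independent under $P_\omega$.

The sum of $(Z_r^2-1)/\sqrt{n_{2j-1}}$ over block $2j-1$ has mean $\mu+30\omega_j$ and variance at most 3. It therefore decides between the two values of $\omega_j$ with both errors at most $1/300$. Hence the Hellinger affinity $E_\omega\sqrt{X_j}$ is at most $2/\sqrt{300}<1/8$, and
$$E_\omega(R/R_\omega)^{1/2}\le\{(1+\tfrac18)/\sqrt2\}^J\le e^{-0.22J}.$$
By Markov's inequality, $2\log R\le2\log R_\omega-0.44J$ except with probability $e^{-0.11J}$.

Combine this with (17), and split according to whether $R\le e^{L-J/10}$. For large $n$ we obtain
$$E_0\phi R\le e^{-J/10}+e^{-0.11J}+\beta-L^{-1/2}<\beta,$$
since $J\ge cL^{1/3}$. ∎

In both cases the rival is the test of Theorem 2(a). The lower bound therefore holds even if the rivals are restricted to quadratic tests with decreasing weights.

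## 6. The deficiency at small levels

The Neyman–Pearson test against a known shape needs $N_0=\{\Phi^{-1}(1-\alpha)+z\}^2$. Let $\kappa(f)$ be the profile of $f$, and put
$$\Lambda=\Lambda(f)=\sum\log\{1+2L\kappa_r(f)\}.$$

**Theorem 5.** *For $0<\varepsilon<1$ there are positive $\eta,L_0,C_\varepsilon$, depending only on $\varepsilon$ and $\beta$, with the following property. If $L\ge L_0$, $\Lambda\le\eta L$ and $f_r=0$ for $r>m$, then*
$$(1-\varepsilon)\Lambda-C_\varepsilon k_m\log L\ \le\ N_*(f)-N_0\ \le\ N_\psi(f)-N_0\ \le\ (1+\varepsilon)\Lambda+C_\varepsilon\log^4L .$$

**Proof.** The middle inequality is Lemma 1. Put $\delta=\varepsilon/10$ and $\Xi(N)=N-2z\sqrt N$. The usual normal tail estimate gives $\Xi(N_0)=2L+O(\log L)$. For large $L$ and $N\ge N_0$, we have $1-\delta\le\Xi'(N)\le1$.

For $\theta=\sqrt Nf$, let $\Lambda_N=\sum\ell_r$. Then $D=N-\Lambda_N$, and $4N-V=\sum(4w_r+2w_r^2)$ lies in $[0,6\Lambda_N]$. Hence, for large $L$ and $N\ge N_0$,
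$$\Xi(N)-\Lambda_N\le G\le\Xi(N)-(1-\delta)\Lambda_N.\tag{18}$$
For small $\eta$ and large $L_0$, every $N$ used below satisfies $|N/(2L)-1|\le\delta$. By concavity of $\Lambda_N$ in $N$, we then have $|\Lambda_N/\Lambda-1|\le\delta$.

*Lower bound.* Let $\sqrt Nf$ be detectable. Then $N\ge N_0$, and we may assume $N\le N_0+\Lambda$. Thus $\sum\ell_r^2\le C\Lambda_N\log L$. Theorem 2(c) with $J=1$ gives
$$G\ge2L-\delta\Lambda_N-C_\varepsilon k_m\log L .$$
With (18), this yields $N-N_0\ge(1-2\delta)\Lambda_N-C_\varepsilon k_m\log L$, which suffices.

*Upper bound.* Let $N=N_0+(1+\varepsilon)\Lambda+C_\varepsilon\log^4L$, and let $p$ be the number of $r$ with $\kappa_r\ge\delta$. We have $p\ge1$, since otherwise $\Lambda_N\ge N/2$. Also $p\le C\Lambda/\delta$ and $D-D_p\le\delta\Lambda_N$. By (6),
$$\tau_p\le2L+C_\delta\sqrt\Lambda\log^2L\le2L+\delta\Lambda+C_\delta'\log^4L .$$
By (18),
$$D_p-z\sqrt{V_p}\ge2L+(1-\delta)(N-N_0)-(1+\delta)^2\Lambda-C\log L .$$
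So (14) holds with $\lambda=1$ if $C_\varepsilon$ is large enough. ∎

For $s,A>0$, define the Sobolev class of shapes
$$\mathcal F(s,A)=\Big\{f:\ \|f\|=1,\ \sum r^{2s}f_r^2\le1+A\Big\}.$$

**Corollary.** *Fix $s,A>0$ and let $m_0=\{(2s+1)AL/s\}^{1/(2s+1)}$. As $\alpha\to0$, uniformly in $n\ge m_0$,*
$$\inf_\phi\sup_{f\in\mathcal F(s,A)}\{N_\phi(f)-N_0\}\ \sim\ \sup_{f\in\mathcal F(s,A)}\{N_\psi(f)-N_0\}\ \sim\ 2s\,m_0,$$
*where the infimum is over all tests of level $\alpha$.*

**Proof.** The class is closed under smoothing, so $\sup N_\phi\ge\sup N_*$ for every $\phi$. By Theorem 5 it remains to maximize $\Lambda$, which is a water-filling problem.

For $f$ in the class, $\kappa=2L\kappa(f)$ satisfies $\sum(r^{2s}-1)\kappa_r\le2AL$. For $r\ge2$, put $b_r=(r^{2s}-1)/m_0^{2s}$ and use
$$\log(1+\kappa_r)\le b_r\kappa_r+(b_r-1-\log b_r)1\{b_r<1\}.$$
Summing gives
$$\Lambda\le\log(1+2L)+\frac{2AL}{m_0^{2s}}+m_0\int_0^1(u^{2s}-1-2s\log u)\,du+o(m_0)=(2s+o(1))m_0 .$$

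Conversely, let $m=\lfloor m_0\rfloor$. Put $2Lf_r^2=(m/r)^{2s}-1$ for $2\le r\le m$, put $f_r=0$ for $r>m$, and choose $f_1$ so that $\|f\|=1$. Then $f_1^2\to1$, and $f_r^2$ is nonincreasing for large $L$. Since
$$\sum_{r\le m}(m^{2s}-r^{2s})\le\frac{2s}{2s+1}m^{2s+1}\le2AL,$$
$f$ belongs to the class. Finally, $\Lambda\ge2s\sum_{r=2}^m\log(m/r)\sim2sm_0$ and $k_m\log L=o(m_0)$. ∎

The test $\psi$ does not involve $s$ or $A$. Adaptation to them is therefore free, even in the constant of the second-order term.

## 7. Unknown variance and comparison with earlier tests

Let $\hat v=S_n/n$. Define $\tilde\psi$ by applying $\psi$, at level $\alpha P(\chi_n^2\ge n)$, to $Z/\sqrt{\hat v}$. This test does not depend on $v$.

**Theorem 6.** *Let $n\ge4$. The test $\tilde\psi$ has level $\alpha$ for every $v$. It has power at least $\beta$ at $\sqrt Nf$ whenever $N\le\sqrt n$ and $N$ exceeds the upper bound for $N_\psi(f)$ in Theorem 3, or that in Theorem 5 under its hypotheses, with suitably changed constants.*

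Here $N_*$ and $N_0$ still refer to rivals that know $v$.

**Proof.** Under the hypothesis, $Z/\sqrt{\hat v}$ is independent of $\hat v$. If $\tilde\psi$ rejects and $\hat v\ge1$, then the underlying test rejects at $Z$. This proves the claim about the level. Since $P(\chi_n^2\ge n)\ge c$, the bounds (6) and (7) still hold.

The power arguments used only (14) and (15), and they apply to every $N$ above the stated bounds. So it suffices to check these two conditions.

For (14), put $\gamma=\{\tau_m-\sum\log(1-w_r)\}/n$. The test rejects if $\sum(w_r-\gamma)Z_r^2>0$. When (14) holds, $\tau_m\le EM_w\le N$, and so $\gamma\le2N/n\le1$. This quadratic form has mean
$$EM_w-\tau_m-\gamma N\ge EM_w-\tau_m-2.$$
Its variance is at most
$$\operatorname{Var}M_w+\gamma^2(2n+4N)\le\operatorname{Var}M_w+C.$$
By Lemma 2, (14) remains sufficient.

For (15), we have $\hat v\le1+C/\sqrt n$ with probability at least $(1+\beta)/2$. On this event $T_n\le S_n\le Cn$. Using the weights $\hat w$ that are optimal for $Z$, and then (5),
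$$T_n(Z/\sqrt{\hat v})\ge T_n-\frac C{\sqrt n}\sum(\hat\sigma_r-1)_+\ge T_n-C\sqrt{T_n}.$$
This only changes the constant in the threshold $\nu+C\sqrt{kL}$. Apply the argument for (15) with $(1+\beta)/2$ in place of $\beta$. ∎

We finish with two earlier tests. The first is Barry and Hartigan's, with $v$ unknown. Its statistic is $B=\sup_{K\ge0}\{Q(K)-Q(0)\}$, where
$$Q(K)=-n\log\sum\frac{u_rZ_r^2}{u_r+K}+\sum\log\frac{u_r}{u_r+K}.$$

**Theorem 7.**

(a) *Fix $A,\varepsilon>0$, and let $n\to\infty$ with $\log^3n=o(L)$ and $L=o(\sqrt n)$. Eventually the level $\alpha$ test based on $B$ has power at least $\beta$, for all $f\in\mathcal F(1,A)$, at*
$$N=N_0+(1+\varepsilon)\,\tfrac32\{\pi^2(1+A)L\}^{1/3}.$$

(b) *Suppose that $\phi$ rejects when $S_{m_i}>t_i$ for some $i\le q$, where $q\le n$ and $\sum_iP_0(S_{m_i}>t_i)\le\alpha\le1/5$. For large $n$, the price of $\phi$ is at least $c(\rho/k_q)^{1/2}$.*

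**Proof of (a).** The derivative $Q'(K)$ is $n$ times the difference of two weighted averages of the numbers $1/(u_r+K)$. So
$$|Q'(K)|\le n\{(u_1+K)^{-1}-(u_n+K)^{-1}\},$$
and this bound has integral at most $Cnk$. Hence there are $Cnk$ fixed values of $K$, at one of which $Q$ is within 1 of its supremum. For each $K$, $e^{\{Q(K)-Q(0)\}/2}$ is a likelihood ratio for $Z/\|Z\|$. The critical value of $B$ is therefore at most $2L+Ck$.

Take $K=\{8\pi^2(1+A)L\}^{2/3}$ and $w_r=K/(K+u_r)$. Since $4r^2\le u_r\le\pi^2r^2$, with $u_r\sim\pi^2r^2$ for $r=o(n)$, a Riemann sum gives
$$\sum\{w_r+\log(1-w_r)\}\sim-\sqrt K/2 .$$
Also $\sum(1-w_r)\theta_r^2\le\pi^2(1+A)N/K$ and $\operatorname{Var}M_w\le4N+C\sqrt K$. Thus
$$EM_w-z\sqrt{\operatorname{Var}M_w}\ge\Xi(N)-(\tfrac34+o(1))\sqrt K .$$
The right side exceeds $2L+Ck$ by an amount tending to infinity. Finally, $B\ge M_w(Z/\sqrt{\hat v})$, and the division by $\sqrt{\hat v}$ is handled as in Theorem 6, with $\gamma=O(L/n)$.

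**Proof of (b).** Let $p=10k_q$ and $\delta^2=1/(20p)$. Put $\theta_r^2=\delta/\sqrt r$ for $r>\sqrt n$, and $\theta_r=0$ otherwise.

The law of $S_m$ is unchanged if the first $m$ means are replaced by $\pm\sqrt a$ with random signs, where $a=m^{-1}\sum_{r\le m}\theta_r^2\le2\delta/\sqrt m$. For large $n$ we have $pa\le1/2$ for every $m$. Using $\cosh y\le e^{y^2/2}$, the likelihood ratio of this prior satisfies
$$E_0R^p\le\{(1-pa)^{-1/2}e^{-pa/2}\}^m\le e^{2p^2\delta^2}.$$
Hölder's inequality, summed over the $q$ components, gives
$$E_\theta\phi\le q^{1/p}\alpha^{1-1/p}e^{2p\delta^2}\le e^{0.2}\,5^{-0.9}<\tfrac12 .$$

The sum in (13) is at least $c\delta^2k$. So $\theta/\sqrt\lambda$ is detectable for $\lambda=c(\rho/k_q)^{1/2}$, provided $\lambda\ge1$. If $\lambda<1$, the claim follows from Lemma 1. ∎

With $q$ of order $\log n$ and a fixed level, the bound in (b) is of order $(\log n/\log\log n)^{1/2}$, against $(\log n)^{1/4}$ for $\psi$.

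Part (a) gives a theoretical counterpart to the good performance Barry and Hartigan observed. In the stated range, on the class of shapes with one derivative, the excess sample size at which $B$ reaches power $\beta$ is asymptotically at most
$$(9\pi^2/64)^{1/3}(1+1/A)^{1/3}<1.12\,(1+1/A)^{1/3}$$
times the least possible for any test.
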